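# The Quasi-Polynomial Complexity of Learning Monotone Major-Minor Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a major-minor mean field game (M3FG) the mean field is random. Existing algorithms with guarantees either enumerate the histories of the major player, at a cost exponential in the horizon, or partition the probability simplex, at a cost exponential in the number $|\mathcal X|$ of minor states. We show that monotonicity removes both exponentials, and we determine the cost that remains. We consider games whose players interact through jointly monotone, $L_1$-Lipschitz rewards. A variant of fictitious play reaches any fixed exploitability per time step in a number of operations that is linear in the horizon and quasi-polynomial in the numbers of states and actions. With polynomially many actions, its policies replace the mean field by $\mathcal O(\log^2|\mathcal X|)$ bits. We prove that this many bits are necessary, and that $\Omega(|\mathcal X|)$ bits can be necessary without monotonicity. Under the randomized exponential time hypothesis, the exponent of the running time is also optimal up to doubly logarithmic factors.

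## 1 Introduction

Mean field games (MFGs; Lasry and Lions 2007; Huang, Malhamé, and Caines 2006) are meant to make games with many players computationally manageable. When the mean field (MF) is deterministic, it is fairly well understood when they do. Finite-horizon MFGs are PPAD-complete in general (Yardim, Goldman, and He 2024). With monotone rewards and MF-independent kernels, they reduce to monotone inclusions of polynomial size and can be solved efficiently (Aydın, Başar, and Saldi 2026). Guo and Laurière (2026) survey the algorithms.

A major player, or merely a common noise, makes the MF a function of a random history. Perrin et al. (2020) analyze continuous-time fictitious play (FP) on the tree of these histories, which is exponentially large in the horizon $T$. Cui et al. (2024) introduce discrete-time M3FGs and extend that analysis. For computation, they replace the tree by a partition of the simplex, which is exponentially large in $|\mathcal X|$, and they leave scalability in $|\mathcal X|$ open. Function approximation helps in practice (Min and Hu 2021; Perrin et al. 2022), but comes without worst-case bounds. In convex multistage optimization, Zhang and Jaillet (2025) obtain a cost linear in $T$ at fixed accuracy per stage when stages are coupled through Lipschitz objectives. Here they are coupled through the forward equation, a hard constraint whose multipliers can be of order $T$. To our knowledge, no published guarantee for monotone MFGs with common noise is subexponential in both $T$ and $|\mathcal X|$.

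We give such a guarantee, with a strategic major player, and show that it is essentially the best possible. The algorithm summarizes the population by logarithmically many simulated players, and needs no potential, regularization, discounting or mixing (Theorem 2). Its output is an approximate Nash equilibrium of the finite game once the number of players is logarithmic in the numbers of states and actions (Theorem 1). We then prove a matching unconditional lower bound on memory (Theorem 3) and a nearly matching conditional lower bound on time (Theorem 4). Despite their convex structure, these games thus have the same quasi-polynomial complexity as approximate Nash equilibria of bimatrix games (Lipton, Markakis, and Mehta 2003; Rubinstein 2016).

## 2 Major-Minor Mean Field Games

We recall the model of Cui et al. (2024) and specify the class that we study.

*Notation: $\mathcal P(\mathcal S)$ is the set of distributions on a finite set $\mathcal S$, and $\delta_s$ is a point mass. We write $\langle\alpha,p\rangle=\sum_s\alpha(s)p(s)$, $\operatorname{osc}p=\max p-\min p$ and $[n]=\{1,\dots,n\}$.*

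### 2.1 Finite Player Game

There are $N$ minor players with finite state and action spaces $\mathcal X,\mathcal U$, where $|\mathcal X|\ge2$, and a major player with finite spaces $\mathcal X^0,\mathcal U^0$. Initial states are independent, with laws $\mu_0$ and $\mu_0^0$. At each time $t=0,\dots,T-1$, all players act simultaneously. Minor player $i$ receives $r(x^i_t,u^i_t,x^0_t,u^0_t,\mu^N_t)$ and the major player receives $r^0(x^0_t,u^0_t,\mu^N_t)$, where $\mu_t^N=\frac1N\sum_i\delta_{x^i_t}$. Each player maximizes her expected total reward. All data may also depend on $t$, which we suppress.

**Assumption 1.** States move conditionally independently, according to
$$x^i_{t+1}\sim P(\cdot\mid x^i_t,u^i_t,x^0_t),\qquad x^0_{t+1}\sim P^0(\cdot\mid x^0_t).$$

Thus the major state drives the whole population, while strategic interaction takes place through the rewards. Corollary 1 and Remark 2 concern major actions that enter the kernels.

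### 2.2 Mean Field Game

Let $h_t=(x^0_0,\dots,x^0_t)$. A pure minor policy is a rule $u_t=\pi_t(x_t,h_t)$. A minor policy is a distribution over pure policies, from which each minor player draws privately and independently. A major policy draws $u^0_t\sim\sigma_t:=\pi^0_t(\cdot\mid h_t)$ with fresh randomness at each step.

The *flow* $\nu=(\nu_t)$ of a pair $(\pi,\pi^0)$ consists of the conditional laws of $(x_t,u_t,u_t^0)$ given $h_t$. These are distributions on
$$\mathcal Z=\mathcal X\times\mathcal U\times\mathcal U^0,\qquad d:=|\mathcal Z|.$$
The MF $\mu_t$ is the $\mathcal X$-marginal of $\nu_t$, and is a function of $h_{t-1}$. Our policies therefore include the Markov policies of Cui et al. (2024), which observe $\mu_t$.

Replacing $\mu^N_t$ by $\mu_t$ defines the total reward $J(\pi',\pi,\pi^0)$ of a minor player who uses $\pi'$ against $(\pi,\pi^0)$, and the total reward $J^0(\pi,\pi^0)$ of the major player.

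**Mean field equilibrium.** We measure the distance from equilibrium against unrestricted deviations.

**Definition 1.** The total exploitability of $(\pi,\pi^0)$ is $\mathcal E_{\rm tot}=\mathcal E+\mathcal E^0$, where
$$\mathcal E=\max_{\pi'}J(\pi',\pi,\pi^0)-J(\pi,\pi,\pi^0),\qquad \mathcal E^0=\max_{\pi^{0\prime}}J^0(\pi,\pi^{0\prime})-J^0(\pi,\pi^0).$$

We also measure how much a policy needs to know about the past.

**Definition 2.** A minor policy has *memory $S$* if it can be written as $u_t=\phi_t(\ell,x_t,x^0_t,c_t)$ with $c_t=\psi_t(\ell,h_{t-1})\in[S]$. Here $\ell$ is a private random label, and the maps $\phi_t,\psi_t$ are arbitrary.

A Markov policy that is constant on the cells of a partition of $\mathcal P(\mathcal X)$ into $S$ cells, of any shape, has memory $S$.

## 3 Theoretical Analysis

**Continuity and monotonicity.** For $\nu\in\mathcal P(\mathcal Z)$ with marginals $\mu$ on $\mathcal X$ and $\sigma$ on $\mathcal U^0$, put
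$$R^1(\nu)(x,u)=\sum_{v\in\mathcal U^0}\sigma(v)\,r(x,u,x^0,v,\mu),\qquad R^0(\nu)(u^0)=r^0(x^0,u^0,\mu).$$
Let $R(\nu)(x,u,u^0)=R^1(\nu)(x,u)+R^0(\nu)(u^0)$. The dependence on $x^0$ is suppressed.

**Assumption 2.** There is $L>0$ such that for all $x^0$ and $\nu,\nu'\in\mathcal P(\mathcal Z)$:

(a) $\|R^1(\nu)-R^1(\nu')\|_\infty+\|R^0(\nu)-R^0(\nu')\|_\infty\le L\|\nu-\nu'\|_1$;

(b) $\langle\nu-\nu',R(\nu)-R(\nu')\rangle\le0$.

Part (a) follows from the Lipschitz assumption on rewards in Cui et al. (2024). If $|\mathcal U^0|=1$, which is the case of common noise, part (b) is the Lasry-Lions condition.

**Remark 1.** Part (b) allows a major player who sets prices, tolls or inspections in response to the population. It holds for
$$r=\tilde r(x,u,x^0)+\bar r(x,x^0,\mu)-c(x,x^0,u^0),$$
$$r^0=\tilde r^0(x^0,u^0)+\bar r^0(x^0,\mu)+\sum_x\mu(x)c(x,x^0,u^0)$$
whenever $\bar r$ is Lasry-Lions monotone, because the terms containing the transfer $c$ cancel.

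For processes $\alpha_t(h_t),p_t(h_t)\in\mathbb R^{\mathcal Z}$, write $\langle\!\langle\alpha,p\rangle\!\rangle=\mathbb E\sum_t\langle\alpha_t,p_t\rangle$. Let $\mathcal F$ be the convex hull of all flows. A unilateral deviation changes neither $\mu_t$ nor the law of $h_t$. Hence a pair with flow $\nu$ satisfies
$$\mathcal E_{\rm tot}=\max_{\nu'\in\mathcal F}\langle\!\langle\nu'-\nu,R(\nu)\rangle\!\rangle. \tag{1}$$
The right side depends on $\nu_t$ only through its marginals on $\mathcal X\times\mathcal U$ and on $\mathcal U^0$.

**Sampling the mean field.** Let $\hat\nu$ be the empirical distribution of $M$ independent samples from $\nu$, and let $R_M(\nu)=\mathbb ER(\hat\nu)$. For $M\ll d$, the distance $\|\hat\nu-\nu\|_1$ can be close to $2$, so Lipschitz continuity alone does not make $R_M(\nu)$ close to $R(\nu)$. Monotonicity does, in every dimension, up to an additive constant that affects no decision (Appendix A).

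**Lemma 1.** *Under Assumption 2, for all $M\ge1$ and $\alpha,\nu\in\mathcal P(\mathcal Z)$,*
$$|\mathbb E\langle\hat\nu-\nu,R(\hat\nu)\rangle|\le\frac{2L}M,\qquad|\langle\alpha-\nu,R_M(\nu)-R(\nu)\rangle|\le\frac{6L}{\sqrt M}.$$

**Approximate Nash equilibrium.** The lemma gives a finite-player guarantee that needs no continuity of policies (Appendix B).

**Theorem 1.** *Under Assumptions 1 and 2, let the players of the finite game use any pair $(\pi,\pi^0)$. No player can gain more than*
$$\mathcal E_{\rm tot}(\pi,\pi^0)+LT\,\frac{14+3\sqrt{\ln d}}{\sqrt N}$$
*by deviating, even if she observes all current and past states and all past actions.*

## 4 Fictitious Play

Like FP, our algorithm computes a sequence of best responses and returns their average. It differs in two ways. Players respond to a forecast of the reward, and each earlier iterate is represented by one simulated player. Fix an integer $M\ge2$ and let
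$$K=\lceil M^3\ln d\rceil,\qquad\mathcal N=\{\alpha\in\mathcal P(\mathcal Z):M\alpha\text{ is integral}\},\qquad|\mathcal N|\le d^M.$$

### 4.1 Forecasting Rewards

Fix $t$ and $x^0$. Given $z^1,z^2,\ldots\in\mathcal Z$, start from weights $w^1\equiv1$ on $\mathcal N$ and define
$$p^k=\frac{\sum_{\alpha\in\mathcal N}w^k(\alpha)R(\alpha)}{\sum_{\alpha\in\mathcal N}w^k(\alpha)},\qquad w^{k+1}(\alpha)=w^k(\alpha)\Big(1+\frac{\langle\alpha-\delta_{z^k},R(\alpha)-p^k\rangle}{4LM}\Big). \tag{2}$$
The forecast $p^k$ uses only $z^1,\dots,z^{k-1}$. Averaging $R^1$ and $R^0$ separately gives a decomposition $p^k(x,u,u^0)=p^{1,k}(x,u)+p^{0,k}(u^0)$.

**Lemma 2.** *Under Assumption 2, for every sequence $z^1,\dots,z^K$ and every $\alpha\in\mathcal N$,*
$$\frac1K\sum_{k=1}^K\langle\alpha-\delta_{z^k},R(\alpha)-p^k\rangle\le\frac{8L}M.$$

The proof in Appendix C combines the multiplicative update of Cesa-Bianchi, Mansour, and Stoltz (2007) with the symmetrization behind the monotone extension theorem of Debrunner and Flor (1964). Juditsky and Nemirovski (2016) earlier solved monotone variational inequalities by combining linear optimization with an iteration in an auxiliary space. Their method requires a Fenchel-type representation of the operator, while (2) only evaluates it.

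### 4.2 Particle Mean Field

A *seed* $\omega^k$ consists of an initial state $y^k_0\sim\mu_0$ and a table of successors $F^k_t(x,u,x^0)\sim P(\cdot\mid x,u,x^0)$, all drawn independently. The seed is then frozen, as in Ng and Jordan (2000). The particle that it drives is therefore a deterministic function of the major history. Write $y^{<k}=(y^1,\dots,y^{k-1})$.

**Algorithm 1: Particle fictitious play.** For $k=1,\dots,K$:

1. For each $(t,x^0_t,y_t^{<k})$, compute $p^k_t$ by applying (2) to $z^1_t,\dots,z^{k-1}_t$. By step 4, these are functions of $(t,x^0_t,y^{<k}_t)$.
2. By backward induction, compute an optimal deterministic policy $\pi^k$ of the Markov decision process (MDP) with state $(x_t,x^0_t,y^{<k}_t)$ and reward $p^{1,k}_t(x_t,u_t)$.
3. Let $\pi_t^{0,k}(x^0_t,y_t^{<k})$ maximize $p^{0,k}_t$.
4. Draw $\omega^k$ and define
$$u^k_t=\pi^k_t(y^k_t,x^0_t,y^{<k}_t),\qquad y^k_{t+1}=F^k_t(y^k_t,u^k_t,x^0_t),\qquad z^k_t=\big(y^k_t,u^k_t,\pi^{0,k}_t(x^0_t,y^{<k}_t)\big).$$

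Return the seeds and the pair $(\bar\pi,\bar\pi^0)$. Under $\bar\pi$, a minor player draws $k\in[K]$ uniformly once and follows $\pi^k$. Under $\bar\pi^0$, the major player draws $k$ afresh at each step and follows $\pi^{0,k}$.

The order of the steps matters. Seed $k$ is drawn after policy $k$ is fixed, so particle $k$ is an unbiased sample from that policy at every time. This prevents sampling errors from accumulating over the horizon.

**Approximation guarantees.** Our main result is proved in Appendix D.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 uses $T|\mathcal X^0|^2|\mathcal X|^{\mathcal O(K)}$ arithmetic operations and reward evaluations. The policy $\bar\pi$ has memory $|\mathcal X|^K$, and*
$$\mathbb E_\omega\,\mathcal E_{\rm tot}(\bar\pi,\bar\pi^0)\le\frac{29LT}{\sqrt M}.$$
*In particular, for $\varepsilon\in(0,1)$, total exploitability at most $\varepsilon LT$ is reached with probability at least $2/3$ in*
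$$T\,|\mathcal X^0|^2\,|\mathcal X|^{\mathcal O(\varepsilon^{-6}\log d)}$$
*operations, with $\mathcal O(\varepsilon^{-6}\log|\mathcal X|\log d)$ bits of memory.*

The FP theorem of Cui et al. (2024) imposes two conditions along the trajectory of the algorithm, in their Assumptions 4(c) and 4(d). They verify the first when the major reward does not depend on the MF. That case is covered here, without the second condition.

**Corollary 1.** *Let the kernels be $P(\cdot\mid x,u,x^0,u^0)$ and $P^0(\cdot\mid x^0,u^0)$. Let $r^0$ be independent of $\mu$, and let $r=\tilde r(x,u,x^0)+\bar r(x,x^0,\mu)$, with $\bar r$ Lasry-Lions monotone and $L$-Lipschitz in $\mu$. After solving the major player's MDP, the conclusions of Theorem 2 hold.*

## 5 Lower Bounds

In our hard instances the major player has one action, so the bounds already hold for MFGs with common noise. Half of the population records information about the major history, and the other half is paid according to that record.

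**Memory.** The first bound is unconditional (Appendix E).

**Theorem 3.** *For infinitely many values of $|\mathcal X|$, there are games with $|\mathcal U^0|=1$ and $|\mathcal U|\le|\mathcal X|$, satisfying Assumption 1, of each of the following kinds.*

*(a) Assumption 2 holds with $L=1$, and every policy with memory $S$ and $\mathcal E\le T/32$ has $\log_2S\ge(\log_2|\mathcal X|)^2/54$.*

*(b) Assumption 2(a) holds with $L=2$, and every policy with memory $S$ and $\mathcal E\le T/32$ has $\log_2S\ge|\mathcal X|/114$.*

At small fixed accuracy and with polynomially many actions, monotone games therefore require $\Theta(\log^2|\mathcal X|)$ bits in the worst case. Without monotonicity, no choice of partition avoids exponentially many cells.

**Running time.** A memory bound leaves open whether individual decisions could be computed quickly on demand. We show that even the first decision cannot. We use the randomized exponential time hypothesis (ETH) in the form given by the sparsification lemma (Impagliazzo, Paturi, and Zane 2001): no bounded-error algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$.

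**Theorem 4.** *Consider games satisfying Assumptions 1 and 2 with $L=1$, $|\mathcal U^0|=1$, deterministic $x^0_0$, and rewards affine in $\mu$. Let them be given by rational tables, with $T$ in unary and total input size $I$. The task is to output, with probability at least $2/3$, the law of $(x_0,u_0)$ under some policy with $\mathcal E\le T/100$. This task can be solved in time $I^{\mathcal O(\log I)}$. Under randomized ETH, it cannot be solved in time*
$$I^{\,o(\log I/(\log\log I)^2)}.$$

In the proof (Appendix F), minor players act as provers in the sum-check protocol of Lund et al. (1992). The rest of the population performs the final test through the inner-product protocol of Aaronson and Wigderson (2009), in the streaming form of Chakrabarti et al. (2014). Abboud, Rubinstein, and Williams (2017) used the inner-product protocol for hardness of approximation in a different setting.

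**Remark 2.** If the major player both steers the minor states and is rewarded through the MF, the problem is NP-hard at constant accuracy, even under Assumption 2. This is the standard reduction for unobserved MDPs (Papadimitriou and Tsitsiklis 1987). Take a 3-CNF formula on $n$ variables and let $T=2n$. Minor players start on a uniformly random clause and receive no reward. The major player sets one variable per step, and satisfied clauses move to an absorbing state. In the last $n$ steps she receives the mass of that state. A policy with $\mathcal E^0\le T/50$ satisfies an expected fraction of clauses within $1/25$ of the optimum. Simulating it distinguishes an optimum of $1$ from an optimum of at most $9/10$, which is NP-hard (Håstad 2001).

## 6 Conclusion and Discussion

For monotone M3FGs coupled through rewards, the cost of a random MF is quasi-polynomial at fixed accuracy per step. The upper and lower bounds agree up to constants for the number of bits of memory, and up to doubly logarithmic factors for the exponent of the running time. The constants in Algorithm 1 are too large for direct use, and we do not claim that the power $\varepsilon^{-6}$ is optimal. Our policies use a finite automaton and need not be functions of the current MF. The upper bound does not cover MF-dependent kernels, such as those of epidemic models. It would be useful to find conditions under which a steering major player escapes the obstruction in Remark 2.

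## A Sampling of Monotone Rewards

In Appendices A–D we divide all rewards by $L$, so that $L=1$.

*Proof of Lemma 1.* We begin with the replace-one argument of Bousquet and Elisseeff (2002). Let $g:\mathcal P(\mathcal Z)\to\mathbb R^{\mathcal Z}$ be $1$-Lipschitz from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. Let $\zeta_1,\dots,\zeta_M$ be the samples, and obtain $\hat\nu'$ by replacing $\zeta_1$ with an independent copy. Symmetry gives $\mathbb E\langle\hat\nu,g(\hat\nu)\rangle=\mathbb E\,g(\hat\nu)(\zeta_1)$. Independence gives $\mathbb E\langle\nu,g(\hat\nu)\rangle=\mathbb E\,g(\hat\nu')(\zeta_1)$. Since $\|\hat\nu-\hat\nu'\|_1\le2/M$,
$$|\mathbb E\langle\hat\nu-\nu,g(\hat\nu)\rangle|\le2/M. \tag{3}$$
Taking $g=R$ proves the first claim.

For the second, let $s=M^{-1/2}$ and $\nu_s=(1-s)\nu+s\alpha$. By monotonicity and $\mathbb E\hat\nu=\nu$,
$$0\ge\mathbb E\langle\hat\nu-\nu_s,R(\hat\nu)-R(\nu_s)\rangle=\mathbb E\langle\hat\nu-\nu,R(\hat\nu)\rangle-s\langle\alpha-\nu,R_M(\nu)-R(\nu_s)\rangle.$$
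Hence $\langle\alpha-\nu,R_M(\nu)-R(\nu_s)\rangle\ge-2s$ by (3). Since $\|R(\nu_s)-R(\nu)\|_\infty\le2s$ and $\|\alpha-\nu\|_1\le2$, we obtain $\langle\alpha-\nu,R_M(\nu)-R(\nu)\rangle\ge-6s$.

For the reverse inequality, perturb the sample instead. With $\hat\nu_s=(1-s)\hat\nu+s\alpha$,
$$0\ge\mathbb E\langle\hat\nu_s-\nu,R(\hat\nu_s)-R(\nu)\rangle=(1-s)\mathbb E\langle\hat\nu-\nu,R(\hat\nu_s)\rangle+s\langle\alpha-\nu,\mathbb ER(\hat\nu_s)-R(\nu)\rangle.$$
Apply (3) to $g(\beta)=R((1-s)\beta+s\alpha)$. This gives $\langle\alpha-\nu,\mathbb ER(\hat\nu_s)-R(\nu)\rangle\le2s$. Finally, $\|R(\hat\nu_s)-R(\hat\nu)\|_\infty\le2s$, so $\langle\alpha-\nu,R_M(\nu)-R(\nu)\rangle\le6s$. ∎

## B Approximate Nash Property

We use the standard maximal inequality: if $\mathbb Ee^{\lambda Y_j}\le e^{\lambda^2v/2}$ for all $j\in[n]$ and $\lambda>0$, then
$$\mathbb E\max_jY_j\le\sqrt{2v\ln n}. \tag{4}$$

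*Proof of Theorem 1.* Write $R(\mu,\sigma)$ for $R$ as a function of the two marginals on which it depends. Let $\mu^N_t$ be the empirical MF when nobody deviates, and put $e_t=R(\mu^N_t,\sigma_t)-R(\nu_t)$.

Condition on $h_t$. The minor states are then independent with law $\mu_t$. For samples from $\nu_t$, the empirical marginals on $\mathcal X$ and $\mathcal U^0$ are independent, and $R$ is affine in $\sigma$. Therefore $R(\mu^N_t,\sigma_t)$ has conditional mean $R_N(\nu_t)$. Lemma 1, applied to point masses $\alpha$, gives
$$\operatorname{osc}\big(R_N(\nu_t)-R(\nu_t)\big)\le12/\sqrt N.$$
Changing one minor state changes each coordinate of $R(\mu^N_t,\sigma_t)$ by at most $2/N$. By the bounded differences inequality (McDiarmid 1989), the centered coordinates and their negatives satisfy the hypothesis of (4) with $v=1/N$. Thus
$$\mathbb E\operatorname{osc}e_t\le\big(12+2\sqrt{2\ln d}\big)/\sqrt N. \tag{5}$$
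The minor and major parts of $e_t$ depend on disjoint variables, so each has oscillation at most $\operatorname{osc}e_t$.

Now let a minor player deviate, with trajectory $(x'_t,u'_t)$ in place of $(x_t,u_t)$. The other players do not react to her. We may therefore couple the two games so that their empirical MFs differ by at most $2/N$. The current major action has law $\sigma_t$ given all states and her current action. Her expected gain at time $t$ is consequently at most
$$\mathbb E\big[R^1(\nu_t)(x'_t,u'_t)-R^1(\nu_t)(x_t,u_t)\big]+\mathbb E\operatorname{osc}e_t+2/N.$$
The first terms sum over $t$ to at most $\mathcal E$. Indeed, they are rewards in the MDP with state $(x_t,h_t)$, whose transition law is unchanged by conditioning on her additional observations.

A major deviation leaves $\mu^N_t$ unchanged, so it gains at most $\mathcal E^0+\sum_t\mathbb E\operatorname{osc}e_t$. In both cases (5) gives the claim. ∎

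## C Regret of the Forecasts

*Proof of Lemma 2.* Put $G^k(\alpha)=\langle\alpha-\delta_{z^k},R(\alpha)-p^k\rangle$ and $\eta=1/(4M)$. If $w^k$ is positive, then $p^k$ is a convex combination of values of $R$. Hence $\|R(\alpha)-p^k\|_\infty\le2$ and $|G^k(\alpha)|\le4$. In particular $\eta|G^k|\le1/2$, so all weights are positive by induction.

Let $w$ be $w^k$ normalized to sum to one. Since $\sum_\alpha w(\alpha)(R(\alpha)-p^k)=0$, the point $z^k$ drops out of the weighted average:
$$\sum_\alpha w(\alpha)G^k(\alpha)=\sum_{\alpha,\beta}w(\alpha)w(\beta)\langle\alpha,R(\alpha)-R(\beta)\rangle=\frac12\sum_{\alpha,\beta}w(\alpha)w(\beta)\langle\alpha-\beta,R(\alpha)-R(\beta)\rangle\le0.$$
The total weight therefore never increases, and $w^{K+1}(\alpha)\le|\mathcal N|\le d^M$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, we get
$$\eta\sum_kG^k(\alpha)-16\eta^2K\le\ln w^{K+1}(\alpha)\le M\ln d.$$
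Dividing by $\eta K$ and using $K\ge M^3\ln d$ yields $\frac1K\sum_kG^k(\alpha)\le4/M+4/M$. ∎

## D Convergence of Particle Fictitious Play

*Proof of Theorem 2.* Let $\nu^k$ be the flow of $(\pi^k,\pi^{0,k})$, and let $\bar\nu=\frac1K\sum_k\nu^k$. The flow of $(\bar\pi,\bar\pi^0)$ has the same marginals on $\mathcal X\times\mathcal U$ and $\mathcal U^0$ as $\bar\nu$. We may thus use $\bar\nu$ in (1).

**Step 1: Best responses.** Fix the seeds. The process $(x^0_t,y^{<k}_t)$ is an uncontrolled Markov chain, is a function of $h_t$, and determines $p^k_t$. Every minor policy is a history-dependent policy in the MDP solved by the algorithm, and backward induction is optimal among all such policies. The major policy maximizes $p^{0,k}_t$ pointwise. Hence
$$\langle\!\langle\nu-\nu^k,p^k\rangle\!\rangle\le0\qquad\text{for all }\nu\in\mathcal F. \tag{6}$$

**Step 2: From particles to flows.** Fix $t$ and a history $h_t$ of positive probability, and regard the seeds as random. Define
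$$\Delta_t=\max_{\alpha\in\mathcal N}\frac1K\sum_k\langle\alpha-\nu^k_t,R(\alpha)-p^k_t\rangle.$$
The seeds $\omega^1,\dots,\omega^{k-1}$ determine $\pi^k$, $\pi^{0,k}$, $p^k_t$ and $\nu^k_t$. Along the fixed history, particle $k$ follows $\pi^k$ and reads one fresh table entry at each step. Given the earlier seeds, $z^k_t$ therefore has law $\nu^k_t$. For each $\alpha$, the variables
$$D^k(\alpha)=\langle\delta_{z^k_t}-\nu^k_t,R(\alpha)-p^k_t\rangle$$
are thus martingale differences in $k$, each conditionally supported in an interval of length $4$. By Hoeffding's lemma, their sum satisfies the hypothesis of (4) with $v=4K$. It follows that
$$\mathbb E_\omega\max_{\alpha\in\mathcal N}\frac1K\sum_kD^k(\alpha)\le\sqrt{8M\ln d/K}\le3/M.$$
Adding the bound of Lemma 2 gives
$$\mathbb E_\omega\Delta_t\le11/M. \tag{7}$$

**Step 3: Bounding the exploitability.** Fix the seeds again and take any $\nu'\in\mathcal F$. Let $s=M^{-1/2}$ and $\nu=\bar\nu+s(\nu'-\bar\nu)\in\mathcal F$. At a given $(t,h_t)$, the empirical distribution $\hat\nu$ of $M$ samples from $\nu_t$ belongs to $\mathcal N$. Write $\hat{\mathbb E}$ for expectation over these samples. A maximum is at least an average, so
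$$\Delta_t\ge\hat{\mathbb E}\langle\hat\nu-\bar\nu_t,R(\hat\nu)\rangle-\frac1K\sum_k\langle\nu_t-\nu^k_t,p^k_t\rangle.$$
By the first claim of Lemma 1,
$$\hat{\mathbb E}\langle\hat\nu-\bar\nu_t,R(\hat\nu)\rangle\ge s\langle\nu'_t-\bar\nu_t,R_M(\nu_t)\rangle-2/M.$$
Apply the second claim with $\alpha=\nu'_t$ and with $\alpha=\bar\nu_t$, and then use $\|R(\nu_t)-R(\bar\nu_t)\|_\infty\le2s$. This gives
$$\langle\nu'_t-\bar\nu_t,R_M(\nu_t)\rangle\ge\langle\nu'_t-\bar\nu_t,R(\nu_t)\rangle-12s\ge\langle\nu'_t-\bar\nu_t,R(\bar\nu_t)\rangle-16s.$$
Combine the three displays, sum over $t$, and average over histories. By (6),
$$s\langle\!\langle\nu'-\bar\nu,R(\bar\nu)\rangle\!\rangle\le\mathbb E\sum_t\Delta_t+18T/M.$$
The right side does not depend on $\nu'$. Maximize over $\nu'$, average over the seeds, and use (1) and (7). We obtain $\mathbb E_\omega\mathcal E_{\rm tot}\le29T/\sqrt M$. For $M=\lceil(87/\varepsilon)^2\rceil$, Markov's inequality gives the stated success probability.

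**Step 4: Counting operations.** For each $(t,x^0)$, tabulating $R$ on $\mathcal N$ costs $d^{M+\mathcal O(1)}$. In each of the $K$ iterations there are at most $T|\mathcal X^0||\mathcal X|^K$ forecasts, each costing $\mathcal O(Kd^{M+1})$. Backward induction costs $\mathcal O(KT|\mathcal X^0|^2|\mathcal X|^{K+1}|\mathcal U|)$. Since $d^M\le e^K$ and $|\mathcal X|\ge2$, the total is $T|\mathcal X^0|^2|\mathcal X|^{\mathcal O(K)}$. The memory is $c_t=(y^1_t,\dots,y^K_t)$, which is a function of $h_{t-1}$. ∎

**Bit complexity.** For rational data, the algorithm can be run exactly. Clear denominators in the table of $R$, and keep the weights integral up to a common factor. Each update in (2) at most doubles their length and adds a term polynomial in the size of that table. Forecasts thus have length $2^K$ times such a polynomial. The MDP values have as a common denominator the product of all forecast denominators and all kernel denominators over the $T$ steps. The bit cost is therefore polynomial in the input size, $T$ and $|\mathcal X|^K$, provided that rewards can be evaluated in polynomial time.

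*Proof of Corollary 1.* The major player's problem is an MDP on $\mathcal X^0$ that does not involve the minor players. An optimal deterministic Markov policy has $\mathcal E^0=0$ against every minor policy. Substitute it into the kernels. The result is a game with time-dependent data and one major action that satisfies Assumptions 1 and 2. Apply Theorem 2. ∎

## E Lower Bounds on Memory

Both monotone constructions use the following observation. Suppose that $|\mathcal U^0|=1$, $r^0=0$ and
$$r=\tilde r(x)+\sum_{x'}A(x,x')\mu(x'),\qquad A=-A^\top,\quad|A(x,x')|\le1, \tag{8}$$
where $\tilde r$ and $A$ may depend on $(t,x^0)$. Then Assumption 2 holds with $L=1$.

*Proof of Theorem 3.* Fix $m,b\ge1$ and let $T=2(m+1)$. At times $0,\dots,m-1$, the major states are independent uniform words $\theta_1,\dots,\theta_m\in\{0,1\}^b$. From time $m$ on, the major state equals an independent uniform index $i\in[m]$.

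Half of the minor players are *guessers*. They remain in one waiting state until time $m$. They then choose $g\in\mathcal U=\{0,1\}^b$ and move to an absorbing state $g$. The other half are *recorders*, whose actions have no effect. Rewards vanish up to time $m$. We arrange that in each of the remaining $T/2$ steps, a guesser earns half the fraction of coordinates in which $g$ agrees with $\theta_i$.

**Construction for (a).** Take $m=b$. A recorder has a uniform type $j\in[b]$ and a register $y\in\{0,1\}^m$, into which she writes $\theta_1(j),\dots,\theta_m(j)$. In the paying steps, use (8) with $\tilde r=0$ and
$$A(g,(j,y))=-A((j,y),g)=\mathbf 1\{g(j)=y(i)\},$$
all other entries being zero. This gives the required payment, with $|\mathcal X|=(b+1)2^b+1\le2^{3b}$.

**Construction for (b).** Take $b=1$. There is a linear map $C:\mathbb F_2^m\to\mathbb F_2^{8m}$ under which every nonzero vector has image of weight at least $2m$. Indeed, by Hoeffding's inequality and a union bound, a random linear map fails with probability at most $2^me^{-m}<1$.

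A recorder has a uniform type $j\in[8m]$ and one bit, in which she accumulates $(C\theta)_j$. Let $\mu^\theta$ be the resulting measure of mass $1/2$ on recorder states. Distinct values of $\theta$ give measures at $L_1$ distance at least $1/4$. Recorders receive nothing, and a guesser receives
$$\max\Big\{0,\ \tfrac12-2\min_{\theta':\,\theta'_i=g}\|\mu|_{\rm rec}-\mu^{\theta'}\|_1\Big\},$$
where $\mu|_{\rm rec}$ is the restriction of $\mu$ to recorder states. This reward is $2$-Lipschitz and equals $\frac12\mathbf 1\{g=\theta_i\}$ along every play. Here $|\mathcal X|=16m+3\le19m$.

**Counting bits.** We use the entropy argument for random access codes (Ambainis et al. 2002). For a policy with memory $S$, let $D_{ij}$ be the probability that $g(j)\ne\theta_i(j)$ when the index is $i$. Let $D$ be the average of these probabilities. A deviating guesser can always choose $g=\theta_i$. Guessers have mass $1/2$, so
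$$\mathcal E\ge\frac12\cdot\frac T2\cdot\frac D2.$$
Thus $\mathcal E\le T/32$ implies $D\le1/4$.

For each fixed $i$, the guess is a function of $(\ell,c_m)$. Moreover, $(\ell,c_m,\theta)$ is independent of the index, and $\ell$ is independent of $\theta$. Let $H_2$ be the binary entropy. Subadditivity, Fano's inequality and concavity give
$$mb-\log_2S\le H(\theta\mid\ell,c_m)\le\sum_{i,j}H_2(D_{ij})\le mb\,H_2(1/4)\le\tfrac56mb.$$
Hence $\log_2S\ge mb/6$. The two bounds on $|\mathcal X|$ now give (a) and (b). ∎

## F Lower Bound on Running Time

*Proof of Theorem 4.* The upper bound follows from Theorem 2 and the bit count in Appendix D. We prove the lower bound.

**Step 1: Arithmetization.** Take a 3-CNF formula with $m$ clauses. Give each occurrence of a variable its own copy, and link the copies by a cycle of implications. The resulting formula $\varphi$ is equisatisfiable. It has at most $4m$ clauses and $n\le3m$ variables, each occurring at most three times.

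Let $b=\lceil2\sqrt m\rceil$, so that $n\le b^2$. Pad $\varphi$ with trivially true clauses and index the clauses by $(a,j)\in[b]^2$. Choose affine functions
$$\Lambda_{a,j,c}(\xi)\in\{0,1\}\cup\{\xi_i,1-\xi_i:i\in[n]\},\qquad c=1,2,3,$$
whose product, on Boolean inputs, is the indicator that clause $(a,j)$ is violated. There is one factor per literal, a missing literal gives the factor $1$, and padding clauses use $0$.

Fix a prime $p\in[24b^3,48b^3]$. Over $\mathbb F_p$, define
$$S_a(\xi)=\sum_{j=1}^b\prod_{c=1}^3\Lambda_{a,j,c}(\xi),\qquad\chi(v)=\prod_{j=1}^b(1-v/j),\qquad f(\xi)=\prod_{a=1}^b\chi(S_a(\xi)).$$
On Boolean inputs, $S_a\in\{0,\dots,b\}$ counts the violated clauses in group $a$. Since $\chi(0)=1$ and $\chi$ vanishes on $[b]$, the sum of $f$ over $\{0,1\}^n$ is the number $\#\varphi$ of satisfying assignments modulo $p$. The occurrence bound shows that $f$ has degree at most $3b$ in each variable.

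Let $\lambda_1,\dots,\lambda_b$ be the Lagrange basis polynomials for the nodes $1,\dots,b$. Put
$$V_{j,c}(s,\xi)=\sum_{a=1}^b\lambda_a(s)\Lambda_{a,j,c}(\xi),\qquad Q_\xi(s)=\sum_{j=1}^b\prod_{c=1}^3V_{j,c}(s,\xi).$$
Then $Q_\xi$ has degree at most $3b$ in $s$, and $Q_\xi(a)=S_a(\xi)$ for $a\in[b]$. Consequently,
$$\prod_{a=1}^b\chi(Q_\xi(a))=f(\xi)\qquad\text{for all }\xi\in\mathbb F_p^n. \tag{9}$$

**Step 2: The game.** Let $T=2(n+1)$. At times $t=1,\dots,n$, the major states are independent uniform elements $\xi_t\in\mathbb F_p$. At all other times the major state is $0$. Let $\mathcal Q$ be the set of univariate polynomials over $\mathbb F_p$ of degree at most $3b$, and let $\mathcal U=\mathcal Q\cup\{\mathsf{out}\}$.

Half of the minor players are *recorders*, with states $(s,V)\in\mathbb F_p\times\mathbb F_p^{b\times3}$. They start at $(s,V(s,0))$ with $s$ uniform. At time $t\in[n]$, whatever her action, a recorder adds to $V$ the product of $\xi_t$ and the coefficient of $\xi_t$ in the affine function $V(s,\cdot)$. At other times she stays put. From time $n+1$ on, her state is $(s,V(s,\xi))$.

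The other half are *provers*, with states in $\mathcal Q\cup\{\mathsf{start},\mathsf{out},\mathsf{fail}\}$. They begin at $\mathsf{start}$ and have the following moves.

- At time $0$, move to $\mathsf{out}$, or to any $q_1\in\mathcal Q$ with $q_1(0)+q_1(1)=0$.
- At time $1\le t<n$, move from $q_t$ to any $q_{t+1}\in\mathcal Q$ with $q_{t+1}(0)+q_{t+1}(1)=q_t(\xi_t)$.
- At time $n$, move from $q_n$ to any $q_{n+1}\in\mathcal Q$ with $\prod_a\chi(q_{n+1}(a))=q_n(\xi_n)$.

Any other action at these times leads to $\mathsf{fail}$. The states $\mathsf{out}$ and $\mathsf{fail}$ are absorbing, and no state changes from time $n+1$ on.

Rewards vanish up to time $n$. In the last $T/2$ steps they have the form (8), with $\tilde r=\frac14\mathbf 1_{\mathsf{out}}$ and
$$A(q,(s,V))=-A((s,V),q)=\mathbf 1\Big\{q(s)=\sum_j\prod_cV_{j,c}\Big\},$$
all other entries being zero. Thus a prover in state $q$ earns half the fraction of points at which $q$ agrees with $Q_\xi$. This is $1/2$ if $q=Q_\xi$, and at most $3b/(2p)\le1/16$ otherwise.

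There are $\mathcal O(p^{3b+1})$ minor states and actions. The game therefore has size $I=2^{\Theta(b\log b)}$ and can be constructed in time $2^{\mathcal O(b\log b)}$.

**Step 3: Reading the answer from an equilibrium.** Consider a policy with $\mathcal E\le T/100$, and let $\beta$ be the probability that a prover chooses $\mathsf{out}$ at time $0$. For $t\in[n]$, define
$$q^*_t(s)=\sum_{e\in\{0,1\}^{n-t}}f(\xi_1,\dots,\xi_{t-1},s,e).$$
These polynomials belong to $\mathcal Q$ and satisfy
$$q^*_1(0)+q^*_1(1)=\#\varphi,\qquad q^*_{t+1}(0)+q^*_{t+1}(1)=q^*_t(\xi_t),\qquad q^*_n(\xi_n)=f(\xi).$$

Suppose that $p$ divides $\#\varphi$. By (9), a prover can play $q^*_1,\dots,q^*_n,Q_\xi$ and earn $1/2$ in each paying step. No prover earns more, and leaving earns $1/4$. Hence
$$\mathcal E\ge\frac12\cdot\frac T2\cdot\frac\beta4,\qquad\text{so}\quad\beta\le0.16.$$

Suppose that $p$ does not divide $\#\varphi$. Then every admissible $q_1$ differs from $q^*_1$. Both $q_t$ and $q^*_t$ are fixed before $\xi_t$ is drawn. If they differ, they agree at $\xi_t$ with conditional probability at most $3b/p$. If they disagree at $\xi_t$ and $t<n$, every admissible $q_{t+1}$ differs from $q^*_{t+1}$. If they disagree at $\xi_n$, then (9) shows that $Q_\xi$ is not admissible.

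A prover who stays in therefore reaches $Q_\xi$ with probability at most $3bn/p\le1/8$. Her expected reward per paying step is at most $\frac18\cdot\frac12+\frac1{16}=\frac18$. Comparing with the deviation to $\mathsf{out}$ gives
$$\mathcal E\ge\frac12\cdot\frac T2\cdot\frac{1-\beta}8,\qquad\text{so}\quad\beta\ge0.68.$$
The law of $(x_0,u_0)$ thus decides whether $p$ divides $\#\varphi$.

**Step 4: Combining the results.** For large $b$, the prime number theorem provides $n$ distinct primes in $[24b^3,48b^3]$. Their product exceeds $2^n\ge\#\varphi$. So $\varphi$ is unsatisfiable exactly when all of them divide $\#\varphi$. For each prime, run the assumed algorithm $\mathcal O(\log n)$ times and take a majority vote. This decides satisfiability with bounded error.

Since $\log I=\Theta(b\log b)$, we have $(\log I/\log\log I)^2=\Theta(b^2)=\Theta(m)$. A running time of $I^{o(\log I/(\log\log I)^2)}$ would therefore decide 3-SAT in time $2^{o(m)}$, contradicting randomized ETH. ∎
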